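# The Comparison Cost of 1-Consistency in Caching with Next-Request-Time Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given perfect predictions of next request times, Belady's rule manages a cache of size $k$ optimally in $O(\log k)$ time per request. Chen et al. make this rule robust with their Guard framework, and observe that an optimal algorithm need not evict the furthest page. We show that this freedom does not remove the need to order the predictions. Consider randomized algorithms that read the predictions only through yes/no questions, such as comparisons. Every 1-consistent algorithm of this kind asks at least $\log_2 k-13$ questions per request on some inputs. For consistency $1+\varepsilon$, the lower bound is $\log_2 m-2\log_2\log_2 m-O(1)$, where $m=\min\{k,1/\varepsilon\}\ge2$. We match the leading term with an algorithm that is $(1+\varepsilon)$-consistent, is $(2H_{k-1}+2)$-robust, and makes $\log_2 m+O(1)$ amortized comparisons per request. For each fixed $\varepsilon>0$, it can be implemented in constant expected amortized time. The lower bound does not limit word-RAM running time. For that model, we reduce integer sorting to exactly optimal caching.

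## 1 Introduction

In the *caching* problem, a sequence of $n$ page requests is served with a cache of $k$ pages, and the cost is the number of misses. *Belady's rule* [3], which evicts the page needed furthest in the future, is optimal offline. Online, the best randomized competitive ratio is the harmonic number $H_k$ [1, 9].

A *learning-augmented* algorithm receives a prediction of the next request time (NRT) of each requested page [14]. Its competitive ratio under perfect predictions is its *consistency*, and its ratio under arbitrary predictions is its *robustness*. Chen et al. [5] emphasize a third criterion, the work per request. Their framework Guard adds constant overhead to BlindOracle, the algorithm that applies Belady's rule to the predictions. The combination is 1-consistent and $(2H_{k-1}+2)$-robust. It takes $O(\log k)$ time per request, and the logarithm comes entirely from ordering predictions.

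The same paper suggests that this ordering might be avoidable. Its *relaxed Belady's rule* says that an algorithm remains optimal if it evicts any page that Belady's schedule drops before that page's next request. Given one label bit per request identifying such pages, 1-consistency takes constant time. We ask whether NRT predictions can be used as cheaply.

### 1.1 Related Work

**Robustification.** Wei [20] combines BlindOracle with classical algorithms by switching. After Guard, Chen et al. [6] obtained 1-consistency with robustness $H_k+O(1)$ and $O(\log k)$ overhead per request. Skachkov et al. [17] then reached robustness exactly $H_k$. These results settle the best robustness, but give no lower bound on the work needed for consistency.

**Restricted predictions.** Im et al. [13] and Sadek and Eliáš [15] limit the number of predictor calls, each of which may return many bits. One bit per request suffices for optimality if it is computed from the whole input [2, 8]. The LRB system [18] derives its eviction choices from predicted NRTs. Our lower bound concerns bits computed from the NRTs of the requests seen so far.

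**Approximate ordering.** Our entropy argument follows the usual information bound for approximate sorting [11]. Soft heaps [4] spend $O(\log(1/\varepsilon))$ amortized time per operation and corrupt at most an $\varepsilon$ fraction of the number of insertions. In caching, insertions correspond to requests, whereas consistency is measured against misses, which may be far fewer. We instead extract many maxima at once, as selectable heaps [16] do, using Frederickson's heap selection [10].

We know of no earlier answer to the following question: *how many comparisons per request does a given consistency require?*

### 1.2 Our Contributions

Throughout, $k\ge2$, $0\le\varepsilon\le1$, $m=\min\{k,1/\varepsilon\}$ with $1/0=\infty$, and logarithms have base 2.

**A lower bound.** A 1-consistent algorithm that reads predictions through yes/no questions needs $\log k-13$ of them per request in the worst case (Theorem 3.3). This holds with randomization, with any additive constant in the consistency guarantee, and with no robustness requirement. Thus the $O(n\log k)$ time of Guard&BlindOracle is optimal among comparison-based algorithms. Moreover, no $o(\log k)$ bits per request computed from the NRTs seen so far can replace Belady's labels. The theorem also covers every $\varepsilon>0$.

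**A matching algorithm.** Guard&Batch selects eviction victims in batches that grow with the number of recent misses. It matches the lower bound up to an additive constant for $\varepsilon=0$, and up to an additive $O(\log\log m)$ in general (Theorem 4.5). It keeps the robustness of Guard. We do not analyze its smoothness.

| | Consistency | Robustness | Comparisons per request |
|---|---|---|---|
| Guard&BlindOracle [5] | $1$ | $2H_{k-1}+2$ | $O(\log k)$ |
| Lower bound | $1$ | any | $\ge\log k-13$ |
| Lower bound, $m\ge2$ | $1+\varepsilon$ | any | $\ge\log m-2\log\log m-15$ |
| Guard&Batch | $1+\varepsilon$ | $2H_{k-1}+2$ | $\le\log m+O(1)$ |

*Table 1: Comparison counts, amortized over $n\ge k$ requests.*

**A reduction for the word RAM.** Word operations can read many bits at once. We show that an exactly optimal caching algorithm using such operations yields an integer sorting algorithm with the same time per item, up to a constant factor (Proposition 5.1).

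## 2 Preliminaries

Request $t\in\{1,\dots,n\}$ names a page $p_t$ from an unbounded universe and carries a prediction $h_t$. Let $T_t$ be the time of the next request to $p_t$, or $n+1$ if there is none. Predictions are *perfect* if $h_t=T_t$ for all $t$. The cache starts empty, and a page is loaded only when requested. The input is fixed before the algorithm's coins are tossed.

Let ALG and OPT denote the numbers of misses of the algorithm and of an optimal schedule. An algorithm is *$\gamma$-consistent* if
$$\mathbb E[\mathrm{ALG}]\le\gamma\,\mathrm{OPT}+c$$
under perfect predictions, where $c\ge0$ may depend on $k$ but not on the input. It is *$\gamma$-robust* if this holds under all predictions.

**Definition 2.1.** A *question-based* algorithm sees the requested pages, may know $n$, and has unlimited memory and computation. While serving request $t$, it may adaptively ask for the values of arbitrary functions $f(h_1,\dots,h_t)\in\{0,1\}$. It has no other access to the predictions.

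Comparisons, threshold tests and bit probes are all questions. Questions may concern evicted pages as well as cached ones.

**Guard.** We recall the framework of [5]. It maintains a set $U$, initially empty. At a miss with a full cache, it does the following.

1. If $U$ is empty, a new *phase* begins. All pages become unguarded, and $U$ becomes the set of cached pages.
2. If the requested page was evicted in the current phase, a uniformly random page of $U$ is evicted and the requested page becomes *guarded*. Otherwise, a *base rule* evicts an unguarded page.

A page leaves $U$ when it is requested or evicted. The period before the first reset of $U$ is phase 0.

## 3 The Lower Bound

### 3.1 Insights and Overview

**Observation 1: Order matters only if evictions might stop.** An algorithm that knows its whole cache will be replaced may evict in any order. Our input therefore replaces the cache repeatedly, but occasionally stops bringing in useful pages at a random point.

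**Observation 2: The stopping point must be invisible.** Predictions announce future requests, including future misses, so the adversary cannot cancel them. Instead, pages requested after the stopping point are never requested again. Nothing seen up to that point reveals this.

**Observation 3: Being ready to stop amounts to sorting.** If the cache is nearly correct at most possible stopping points, the eviction times nearly determine the order of the next request times.

### 3.2 The Input Distribution

Fix integers $Z\ge L\ge2$. The input has $Z$ *rounds*. Each consists of $L$ *blocks* of $k$ slots, followed by a *tail* of $k$ slots, so $n=Z(L+1)k$. A *filler* is a request to a page that appears nowhere else. All predictions are perfect.

**Scan rounds.** A scan round uses disjoint groups $B_1,\dots,B_L$ of $k$ pages each. Block $i$ requests every page of $B_i$ once, and the tail consists of fillers. Round 1 is a scan round.

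Each scan round other than round $Z$ makes two independent random choices.

* It draws a *plan* for the next round. The plan assigns $B_i$ to block $L+1-i$, in a uniformly random order $\pi_i:B_i\to\{1,\dots,k\}$. The $L$ orders are independent.
* With probability $1/L$, it is *tested* at a uniformly random position $(i,j)\in\{1,\dots,L-1\}\times\{1,\dots,k\}$.

If the round is not tested, the next round is a scan round that follows the plan. We call that a *continued* scan round.

**Check rounds.** Suppose the round is tested at $(i,j)$, and let $\tau$ be the time of the $j$-th request of block $i+1$. The *survivors* are the pages requested in this round at or before $\tau$. The next round is then a check round. Its blocks request each survivor in its planned slot, and hold fillers in all other slots.

The first $k$ survivors requested in the check round form the set
$$G(i,j)=\{\text{first $j$ pages requested in block $i+1$}\}\cup\{x\in B_i:\pi_i(x)\le k-j\},$$
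where block $i+1$ refers to the tested round. Let $y$ be the last of these $k$ pages to be requested in the check round. The tail of the check round requests $G(i,j)\setminus\{y\}$ and then one filler. The following round, if any, is a scan round on unused pages.

Up to and including time $\tau$, the requests and predictions are exactly those that would occur without the test. So we may define $C(i,j)$ as the algorithm's cache after time $\tau$ in the untested run, and set
$$D(i,j)=|G(i,j)\setminus C(i,j)|.$$

### 3.3 Incorrect Caches Cost Misses

**Lemma 3.1.** For every outcome,
$$\mathrm{ALG}-\mathrm{OPT}\ge\sum_{\text{tests}}\bigl(D(i,j)-1\bigr).$$

*Proof.* We count hits. A scan round on unused pages has none. In a continued scan round, a hit requires the page to have been cached at the end of the previous round. A filler occupied one slot at that time, so there are at most $k-1$ hits.

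Consider a check round, and write $G=G(i,j)$ and $D=D(i,j)$. The first requests to $G$ in this round give at most $k-D$ hits, since a page absent after time $\tau$ stays absent until requested. The other possible hits are the requests to survivors after $y$ and the tail requests to $G\setminus\{y\}$. These concern distinct pages other than $y$. Each such page must be cached just after $y$ is served in order to give a hit. Hence the round has at most
$$(k-D)+(k-1)=2k-1-D \tag{1}$$
hits.

Now consider an offline schedule that protects the following pages from eviction.

* In an untested scan round before round $Z$, it protects $k-1$ pages of $B_L$ from their requests in this round until their next requests.
* In a tested round, it protects $G\setminus\{y\}$ from their requests in this round until their requests in the tail of the check round.

During the first block of a scan round, the requested page and all protected pages belong to that block's group. At all other times, at most $k-1$ pages are protected. So the schedule is feasible. It has at least $k-1$ hits in each continued scan round and at least $2k-2$ in each check round. Subtracting proves the lemma. ∎

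### 3.4 Correct Caches Cost Questions

Define the convex decreasing function
$$\varphi(u)=\log\frac{k}{e^2(4u+1)},\qquad u\ge0.$$

**Lemma 3.2.** Fix the algorithm's coins and all random choices made before a scan round $z<Z$. Let $q$ be the number of questions asked in that round when it is untested. Let $\bar D$ be the average of $\mathbb E[D(i,j)]$ over all positions $(i,j)$, with expectations taken over the plan. Then
$$\mathbb E[q]\ge(L-1)k\,\varphi(\bar D).$$

*Proof.* For $i<L$ and $x\in B_i$, let $\hat\pi_i(x)$ be the number of $j$ with $x\notin C(i,j)$. The true rank $\pi_i(x)$ is the number of $j$ with $x\notin G(i,j)$. Since $|C(i,j)|\le k=|G(i,j)|$, the symmetric difference of these two sets has size at most $2D(i,j)$. Therefore
$$\sum_{x\in B_i}|\hat\pi_i(x)-\pi_i(x)|\le2\sum_{j=1}^kD(i,j). \tag{2}$$

Let $A$ be the string of answers received during the round. The round's requests and the algorithm's state at its start are fixed by the conditioning. Thus $A$ determines all the caches $C(i,j)$, and hence all the estimates $\hat\pi_i$. Whether another question is asked in the round is determined by the preceding answers. The possible strings are therefore prefix-free, and their entropy satisfies $\mathbb H(A)\le\mathbb E[q]$.

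An integer random variable $X$ with $\mathbb E|X|=u$ satisfies
$$\mathbb H(X)\le\log\bigl(e(2u+1)\bigr).$$
For $u>0$, this follows from Gibbs' inequality against the distribution that gives the integer $r$ probability $(2u+1)^{-1}(u/(u+1))^{|r|}$. The case $u=0$ is immediate.

The string $A$ and the errors $\hat\pi_i(x)-\pi_i(x)$ together determine $\pi_1,\dots,\pi_{L-1}$. Subadditivity of entropy, concavity and (2) give
$$(L-1)\log k!\le\mathbb E[q]+(L-1)k\log\bigl(e(4\bar D+1)\bigr).$$
The lemma follows from $k!\ge(k/e)^k$. ∎

### 3.5 The Trade-off

**Theorem 3.3.** Let $L=\max\{2,\lceil\log m\rceil\}$ and $\mu=\min\{k,1/(\varepsilon L^2)\}$. For every randomized $(1+\varepsilon)$-consistent question-based algorithm, there are arbitrarily long inputs with perfect predictions on which it asks at least
$$n(\log\mu-13)$$
questions in expectation. For $\varepsilon=0$, this is $n(\log k-13)$. For $m\ge2$, it is at least $n(\log m-2\log\log m-15)$.

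*Proof.* Assume $\log\mu>13$, since otherwise there is nothing to prove. Let $c$ be the additive constant in the consistency guarantee. Use the distribution above with any $Z\ge\max\{L,4Lc\}$.

Let $W$ be the expected number of scan rounds among the first $Z-1$ rounds. Each round is a check round with probability at most $1/L$, so
$$W\ge(1-1/L)(Z-1)\ge(1-1/L)^2Z\ge Z/4.$$
Write $\bar D_z$ for the quantity of Lemma 3.2 in scan round $z$, and put
$$d=\frac1W\,\mathbb E\Bigl[\sum_{\text{scan rounds }z<Z}\bar D_z\Bigr].$$

The test in a round is independent of its plan, of the earlier choices and of the coins. Lemma 3.1, consistency and $\mathrm{OPT}\le n$ therefore give
$$\frac WL(d-1)\le\mathbb E[\mathrm{ALG}-\mathrm{OPT}]\le\varepsilon n+c.$$
Hence
$$d\le1+4\varepsilon L(L+1)k+\frac{4Lc}{Z}\le2+6\varepsilon L^2k.$$
It follows that $4d+1\le33\max\{1,\varepsilon L^2k\}=33k/\mu$. Since $33e^2<2^8$, we get $\varphi(d)\ge\log\mu-8$.

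Let $Q$ be the total number of questions. Counting only those asked in untested scan rounds, Lemma 3.2 and Jensen's inequality yield
$$\frac{\mathbb E[Q]}n\ge\frac{(1-1/L)\,W(L-1)k}{Z(L+1)k}\,\varphi(d)\ge\Bigl(1-\frac5L\Bigr)(\log\mu-8).$$
As $\log\mu\le L$, the right side is at least $\log\mu-13$. Some input in the support attains at least this average. The last claim of the theorem uses $\mu\ge m/L^2$ and $L\le2\log m$. ∎

## 4 Guard&Batch: A Matching Algorithm

### 4.1 Insights and Overview

**Observation 4: Errors within a batch do not compound quickly.** Suppose we select the $s$ furthest pages and evict them over the next $s$ misses, in any order. This loses at most $s-1$ misses. The loss cannot appear for another $k-s$ requests, because every unselected page is needed first.

**Observation 5: Recent misses pay for larger batches.** Consequently, only the largest batch in each window of about $k/2$ requests matters. We can let the batch size grow to about $\varepsilon$ times the number of misses in the window.

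**Observation 6: Guard tolerates these errors.** Our base rule is not 1-consistent, so the consistency argument of [5] does not apply. However, under perfect predictions, each random eviction by Guard turns out to choose a page that was already selected.

### 4.2 A Batched Belady's Rule

Fix an integer $b$ with $2\le b\le k$, and let $\ell=\lfloor k/2\rfloor$.

**Definition 4.1.** A run is *$b$-relaxed* if the input can be divided into *epochs* of at most $\ell$ consecutive requests so that the following hold.

1. At certain misses with a full cache, before evicting, the run makes a *selection* of $s$ cached pages with the latest next request times. Here $1\le s\le1+M/b$, where $M$ is the number of earlier misses in the current epoch.
2. Every evicted page belongs to the most recent selection and has not been requested since that selection.

In particular, $s\le\ell$. For a selection at time $t$, a selected page that is requested again is preceded by all $k-s\ge\ell$ unselected pages. Therefore
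$$\text{no page selected at time $t$ is requested during }(t,t+\ell]. \tag{3}$$

**Lemma 4.2.** On every prefix of the input, a $b$-relaxed run incurs at most $b/(b-1)$ times the optimal cost of that prefix. If $b=k$, it is optimal on every prefix.

*Proof.* Fix any comparison schedule. Let $R_t$ be the run's misses minus that schedule's misses on the first $t$ requests. Let $M_E$ be the number of misses of the run in epoch $E$. We prove by induction on $\theta\le n$ that
$$R_\theta\le\sum_{E\text{ ending before }\theta}\lfloor M_E/b\rfloor. \tag{4}$$

Fix $\theta$. Call an eviction *due* if its page is requested again by time $\theta$. For $t\le\theta$, let $F_t$ be the number of due evictions through time $t$. Let $N_t$ be the number of pages cached after time $t$ that are requested again by $\theta$. Stars denote the same quantities for the comparison schedule.

For either schedule, request $t$ changes the quantity "misses minus $N$ minus $F$" by $1-\mathbf 1[T_t\le\theta]$, whether it is a hit or a miss. Hence
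$$R_t=(N_t+F_t)-(N_t^*+F_t^*),\qquad R_\theta=F_\theta-F_\theta^*. \tag{5}$$

If $F_\theta=0$, then (4) holds. Otherwise, consider the selection from which the last due eviction was made. Say it was made at time $t$, has size $s$, and has $v\ge1$ members that are requested again by $\theta$. All $k-s$ unselected pages are then also requested by $\theta$. Thus
$$N_t+F_t=F_{t-1}+(k-s+v)+\mathbf 1[T_t\le\theta].$$
Every due eviction from time $t$ onward removes a different one of those $v$ members, so $F_\theta\le F_{t-1}+v$. Also,
$$N_t^*\le k-1+\mathbf 1[T_t\le\theta]\qquad\text{and}\qquad F_t^*\le F_\theta^*.$$
Substituting into (5) gives
$$R_\theta\le R_t+s-1.$$
By (3), the epoch $E$ containing $t$ ends before $\theta$. Since $s-1\le\lfloor M_E/b\rfloor$, the induction hypothesis for $t$ proves (4).

Now choose a comparison schedule that is optimal for the first $\theta$ requests. By (4), the run's excess cost is at most $1/b$ times its own cost, which gives the first claim. If $b=k$, then $M_E\le\ell<b$, so every term of (4) is zero. ∎

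### 4.3 The Algorithm

The *entry* of request $t$ is the pair $(h_t,t)$, and entries are ordered lexicographically. The entry of a cached page is that of its latest request. Such entries are *live*, and all others are *stale*. The algorithm keeps a *store* of entries and a set $V$ of selected pages. Initially $U$, $V$ and the store are empty.

```
Algorithm 1: Guard&Batch with parameter b

 1  for t = 1, ..., n do
 2    if the current epoch already has ℓ requests then start a new epoch
 3    if p_t is not cached and the cache is full then
 4      if U = ∅ then                                        (a new phase)
 5        insert the entries of all guarded pages and of V into the store
 6        unguard all pages; V ← ∅; U ← all cached pages; start a new epoch
 7      if p_t was evicted in the current phase then
 8        x ← a uniformly random page of U; guard p_t
 9      else
10        while V = ∅ do
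11          j ← the number of earlier extractions in this epoch
12          extract the 2^⌊j/b⌋ largest entries of the store (all, if fewer)
13          V ← the pages of the live extracted entries
14        x ← any page of V
15      evict x; remove x from U and V
16    load p_t if it is not cached; remove p_t from U and V
17    if p_t is not guarded then insert the entry of request t into the store
```

Each cached page is in exactly one of three states: it is guarded, it is in $V$, or it has a live entry in the store. At line 10, $U$ is nonempty and its pages are unguarded, so the loop terminates. The algorithm is therefore Guard with lines 10–14 as its base rule.

We will use one further property, which holds for arbitrary predictions:
$$\text{once }U\subseteq V,\text{ no further extraction occurs in that phase.} \tag{6}$$
Indeed, a page that leaves $V$ during the phase also leaves $U$, and $U$ is nonempty whenever line 10 is reached.

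### 4.4 Preserving Consistency

**Proposition 4.3.** Under perfect predictions, every run of Algorithm 1 is $b$-relaxed.

*Proof.* We prove two statements by simultaneous induction on time:

* (i) whenever line 8 is executed, $U\subseteq V$;
* (ii) every extraction is a selection in the sense of Definition 4.1.

Together they imply the proposition, since pages leave $V$ when requested.

For (i), suppose line 8 is executed at time $t$. The page $p_t$ was evicted in this phase. By induction, it belonged to a selection at some time $t_0$ and has not been requested since. Line 6 empties $V$, so $t_0$ is in the current phase.

Any $u\in U$ has been cached and unrequested throughout the phase. At time $t_0$, its next request time was therefore later than that of $p_t$, so $u$ was selected too. It has been neither requested nor evicted since, and so it is still in $V$.

For (ii), consider an extraction at time $t$. By (i) and (6), no page has been guarded in this phase. Since $V$ is empty, the store holds live entries for all $k$ cached pages. By (i), all evictions so far were from $V$, so a stored entry can have become stale only because its page was requested. Stale entries thus have values less than $t$, while live entries have values greater than $t$.

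Let $s=2^i$ be the size prescribed in line 12. The earlier extractions of this epoch selected at least
$$b(1+2+\dots+2^{i-1})=b(s-1)$$
pages, counted with multiplicity. By (3), none left $V$ by being requested. None left through line 6, which would have ended the epoch. Each was therefore evicted at a separate earlier miss of this epoch. Thus $s\le1+M/b\le\ell$, and the extraction returns exactly $s$ cached pages with the latest next request times. ∎

### 4.5 Robustness and Efficiency

**Lemma 4.4.** On every input, the store can be implemented with at most $n\lceil\log b\rceil+O(n+k)$ comparisons. It also has an implementation that takes $O(n\log b+k)$ time.

*Proof.* Entries are sorted in lists of length at most $b$. All other work costs $O(k)$ per epoch. Appendix A gives the details. ∎

**Theorem 4.5.** Set $b=\min\{k,\lceil1/\varepsilon\rceil+1\}$. Guard&Batch is $(1+\varepsilon)$-consistent and $(2H_{k-1}+2)$-robust, both with additive constant zero. On every input with $n\ge k$, it can be implemented with at most $n(\log m+O(1))$ comparisons. It also has an implementation with $O(n(1+\log m))$ expected running time, excluding the predictor.

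*Proof.* Consistency follows from Lemma 4.2 and Proposition 4.3, since either $b=k$ or $b/(b-1)\le1+\varepsilon$. The robustness bound of [5] holds for any base rule that evicts unguarded pages. Because [5] states it for 1-consistent rules, Appendix B includes a proof.

The remaining claims follow from Lemma 4.4 and $b\le3m$. With hashing, the bookkeeping outside the store takes expected constant time per request, plus $O(k)$ per epoch. Appendix A shows that there are $O(n/k+1)$ epochs. ∎

**Remark 4.6.** If only comparisons are counted, a standard single switch improves the robustness to $H_k+3$. Simulate the $H_k$-competitive algorithm Equitable [1], and compute the optimum of each prefix. Neither task reads predictions. Follow Guard&Batch until its cost first exceeds twice the prefix optimum. By Lemma 4.2, this never happens under perfect predictions.

If it does happen, the cost so far is at most $2\,\mathrm{OPT}+1$, and $\mathrm{OPT}\ge k$. From then on, evict only pages absent from Equitable's updated cache. The caches initially differ in at most $k-1$ pages. A miss of ours alone reduces this difference, a joint miss does not increase it, and a miss of Equitable alone increases it by at most one. The total cost is therefore at most Equitable's cost plus $2\,\mathrm{OPT}+k\le3\,\mathrm{OPT}$.

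## 5 Beyond Comparisons

On a word RAM, BlindOracle can use an integer priority queue. Thorup [19] converts sorting of up to $k$ keys in time $S(k)$ per key into a priority queue with $O(S(k))$ time per operation. Integer sorting [12] therefore gives $o(\log k)$ time per request. Our construction yields a converse.

**Proposition 5.1.** Consider a word RAM with $w$-bit words, where $k\le2^{w-3}$. Suppose an algorithm has $\mathbb E[\mathrm{ALG}]=\mathrm{OPT}$ on every perfectly predicted input of length less than $2^w$. Suppose it serves the first $2k$ requests of each such input in expected time at most $kS$, including initialization. Then any $k$ distinct integers from $\{1,\dots,2^{w-2}\}$ can be sorted in expected time $O(k(S+1))$.

*Proof.* Given $a_1,\dots,a_k$, request pages $x_1,\dots,x_k$ with predictions $3k+a_1,\dots,3k+a_k$. Then request $k$ further pages with predictions $2k+1,\dots,3k$. Let $C_j$ be the cache after request $k+j$. Let $G_j$ consist of the $k$ pages with the smallest predictions among those requested by that time.

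For each $j$, the first $k+j$ requests extend to a perfectly predicted input of length $4k+2^{w-2}$. Request those $k+j$ pages at their predicted times, use the last $k$ slots as the tail of a check round for $G_j$, and put fillers everywhere else.

The count (1) depends only on the order of requests, so the algorithm has at most $2k-1-|G_j\setminus C_j|$ hits on this input. The offline schedule has at least $2k-2$. The algorithm is optimal with probability one, and hence $|G_j\setminus C_j|\le1$ for all $j$ with probability one.

Let $\pi(x_i)$ be the rank of $a_i$, and compute $\hat\pi$ from the eviction times as in Lemma 3.2. By (2), the errors $\rho(x)=|\hat\pi(x)-\pi(x)|$ sum to at most $2k$. Counting-sort the pages by $\hat\pi$.

We bound the remaining inversions by the displacement, in the spirit of [7]. An inverted pair $x,x'$ satisfies $|\pi(x)-\pi(x')|\le\rho(x)+\rho(x')$. Charge it to the member with the larger error. Each $x$ is charged at most $4\rho(x)$ times, so at most $8k$ inversions remain. Insertion sort removes them in $O(k)$ time. ∎

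## 6 Conclusion

With NRT predictions read through comparisons, 1-consistency costs $\log k\pm O(1)$ comparisons per request in the worst case. The relaxed Belady's rule does not reduce this cost, and neither do more general yes/no questions. Allowing consistency $1+\varepsilon$ replaces $k$ by $\min\{k,1/\varepsilon\}$ in the leading term, with no loss in Guard's robustness. For $\varepsilon>0$, an additive gap of $2\log\log m+O(1)$ remains between our bounds.

## Appendix A: Proof of Lemma 4.4

We use linear-time selection and Frederickson's theorem [10]: the $z$ largest nodes of a heap-ordered binary tree can be found deterministically with $O(z)$ comparisons and time. Predictions are arbitrary in this appendix. Let $g$ be the least power of two that is at least $5k/b$, so $gb=O(k)$.

**Number of epochs.** When a phase ends, all $k$ cached pages have been requested during it. Every completed phase thus has at least $k$ requests. Each epoch ends after $\ell$ requests, at a phase boundary, or at the end of the input. So there are $O(n/k+1)$ epochs.

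**Lists.** The store consists of lists of at most $b$ entries, each sorted in decreasing order. New entries go into one *open* list by binary search, using at most $\lceil\log b\rceil$ comparisons. After receiving $b$ insertions, the list is closed and a new one is opened.

At the start of an epoch, we close the open list and discard stale entries and empty lists. We then merge pairs of lists of length at most $b/2$ until at most one such list remains. This leaves at most $2k/b+1$ lists. The epoch creates at most $\ell/b+1$ more, so it uses at most $g$ lists.

We attach the lists from left to right as the leaves of a complete binary tree with $g$ leaves. A leaf is the head of its list, and the rest of the list hangs below it as a path. Each internal node holds a copy of the largest entry below it. Empty positions hold $-\infty$. With ties between copies broken in favor of ancestors, the whole structure is heap-ordered.

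**Extraction sizes.** If an extraction empties the store, then $U\subseteq V$ afterward. By (6), it is the last extraction of its epoch. Hence every other extraction returns its prescribed number of entries.

At most $k+\ell$ entries pass through the store during an epoch. An extraction of prescribed size $s$ therefore satisfies $b(s-1)\le k+\ell$, which implies $s\le g$. In each epoch, there are at most $b$ extractions of each size $s\in\{1,2,4,\dots,g\}$.

**Rebuilding cost.** Line 5 inserts at most $k$ entries of guarded pages and at most $g$ entries from $V$. So there are $O(k/b)$ lists before any rebuild. Each merge costs $O(b)$ and removes one list. The whole rebuild, including the tree, costs $O(k)$.

**Extraction cost.** We repair the tree only when an extraction is needed. Insertions since the previous repair have affected a consecutive range of $u$ leaves. These leaves have $O(u+\log g)$ ancestors, which we recompute from the bottom up. Over an epoch, the values of $u$ sum to at most $g$ plus the number of extractions.

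The $s$ largest entries lie in at most $s$ lists. The union of $s$ root-to-leaf paths has at most $2s+s\log(g/s)$ nodes. Hence at most
$$z=s\bigl(3+\log(g/s)\bigr)$$
nodes hold one of those entries or a copy of one.

Find the $z$ largest nodes by Frederickson's theorem, and select the $s$ largest entries among the list nodes found. These entries form prefixes of their lists. Remove them and recompute the ancestors of those lists. This costs $O(z)$.

The repairs and extractions of an epoch therefore cost
$$O(g)+b\sum_{s=1,2,4,\dots,g}O\bigl(s+s\log(g/s)+\log g\bigr)=O(bg)=O(k).$$

**Total.** The entry of each request is inserted at most once, apart from reinsertions from $V$ in line 5. Those cost at most $g\lceil\log b\rceil=O(k)$ comparisons per phase. Summing over epochs gives $n\lceil\log b\rceil+O(n+k)$ comparisons.

For the time bound, keep the open list in a balanced search tree threaded in sorted order. Each insertion into it or deletion from it then takes $O(\log b)$ time. All other costs above are already time bounds. ∎

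## Appendix B: Robustness of Guard with an Arbitrary Base Rule

This is the eviction-chain argument of [5], with the phase bound of [9]. For $q\ge1$, let $\kappa_q$ count the distinct pages requested in phase $q$ that were not cached at its start. Let $\kappa_0$ be the number of misses in phase 0.

For $q\ge1$, the $k$ pages cached at the start of phase $q$ were all requested in phase $q-1$. These two phases thus request at least $k+\kappa_q$ distinct pages, and an optimal schedule has at least $\kappa_q$ misses in them. In phases 0 and 1, it has at least $\kappa_0+\kappa_1$ misses, because its cache starts empty. Summing separately over odd and even $q$ gives, for every outcome,
$$\sum_q\kappa_q\le2\,\mathrm{OPT}.$$

In phase $q\ge1$, exactly $\kappa_q$ misses invoke the base rule. Every other miss is a *return*, meaning a request to a page evicted in that phase. Link each return to the miss that last evicted its page. This divides the phase's misses into $\kappa_q$ chains.

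We claim that, conditional on any history leading to a return with $|U|=u$, the expected number of returns in its chain from that point on is at most $H_u$. Order $U$ by next request time. The number $i$ of pages after the random victim is uniform on $\{0,\dots,u-1\}$. If the victim returns in the same phase, then $1\le|U|\le i$ at that time. By induction, with $H_0=0$, the expectation is at most
$$1+\frac1u\sum_{i=0}^{u-1}H_i=H_u.$$

The first eviction of a phase removes a page of $U$, so $|U|\le k-1$ at every return. Conditional on the history at its start, each chain therefore has expected length at most $1+H_{k-1}$. Summing over the times at which chains start gives
$$\mathbb E[\mathrm{ALG}]\le(1+H_{k-1})\,\mathbb E\Bigl[\sum_q\kappa_q\Bigr]\le(2H_{k-1}+2)\,\mathrm{OPT}.\qquad∎$$
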